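# Branching on General Disjunctions: Chvátal's Random Knapsack Instances Remain Exponentially Hard

Claude

*Autonomous unpublished manuscript*

We study the limits of multi-variable branching for the 0-1 knapsack problem. Chvátal (1980) considered instances in which profits equal weights, the $n$ weights are drawn uniformly from $\{1,\dots,\lfloor 10^{n/2}\rfloor\}$, and the capacity is half the total weight. He showed that single-variable branching needs exponentially many nodes on almost all of them. Yang, Boland, and Savelsbergh (2021) showed that an explicit hard family from the same paper is solved in at most seven nodes by branching on sums of variables. We prove that the random instances admit no such collapse. With probability $1-2^{-\Omega(n)}$, every linear programming based branch-and-bound tree has $2^{\Omega(n)}$ nodes, even if it branches on arbitrary integer combinations of the variables, with no bound on the coefficients. This is optimal up to the constant in the exponent. It remains true when rational split cuts are allowed and counted as nodes. The result extends to weights up to $\beta^n$, for any fixed $\beta$, and to all capacities that are not subset sums and lie a constant fraction away from both zero and the total weight.

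*Key words*: 0-1 knapsack problem, branch and bound, multi-variable branching, general disjunctions, lower bounds

## 1. Introduction

The effectiveness of linear programming (LP) based branch and bound (Land and Doig 1960) depends on the disjunctions it may use. The standard scheme branches on one variable. The multi-variable scheme of Yang et al. (2021) branches on the sum of a set of variables. Both are special cases of *general branching*, which picks any $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$ and creates the branches $\pi^Tx\le\pi_0$ and $\pi^Tx\ge\pi_0+1$.

We examine general branching on 0-1 knapsack problems of the form

$$\max\{a^Tx:\ a^Tx\le b,\ x\in\{0,1\}^n\}.\tag{1.1}$$

Chvátal (1980) gave two kinds of hard instances with $b=\lfloor\sum_i a_i/2\rfloor$: explicit families, and instances with random weights. Yang et al. (2021) solve one of the explicit families in at most seven nodes. In that family, the difficulty comes entirely from the choice of disjunctions. It is natural to ask whether the same is true of the random instances, perhaps with disjunctions supplied by basis reduction.

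We show that it is not. Put

$$P(a,b)=\{x\in[0,1]^n:\ a^Tx=b\}.$$

A general branching tree *refutes* $P(a,b)$ if, at every leaf, no point of $P(a,b)$ satisfies the branching constraints of that leaf. If $b$ is not a subset sum, every tree that solves (1.1) refutes $P(a,b)$, because each leaf is infeasible or has LP value less than $b$.

Our main result, Theorem 1, is as follows. Fix $\beta\ge2$ and $0<\varepsilon<1/2$. Draw the weights independently and uniformly from $\{1,\dots,R\}$, where $2\le R\le\beta^n$. With probability $1-2^{-\Omega(n)}$, simultaneously for all integers $b$ with $\varepsilon nR\le b\le\sum_i a_i-\varepsilon nR$, every tree that refutes $P(a,b)$ has $2^{\Omega(n)}$ leaves. Complete enumeration uses $2^n$ leaves, so the smallest tree for almost every random instance of Chvátal has size $2^{\Theta(n)}$. The bound holds however much time is spent choosing the disjunctions.

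The proof writes $x=v-u$ for integer vectors $u$ and $v$ with entries of constant size. A small tree then yields a small monotone circuit that separates the solutions of $a^Tu=j$ from those of $a^Tv=j+b$. For random weights, low-degree polynomials cannot distinguish these two sparse sets from smoothed versions of their hyperplanes. Most of the work goes into showing that small monotone circuits are subject to a similar limitation.

Section 2 reviews related work. Section 3 converts trees into circuits. Sections 4 and 5 develop the two main tools, and Section 6 combines them into a bound for circuits. Section 7 proves the theorem, and Section 8 closes with remarks.

## 2. Relevant Literature

### 2.1. Branching on general disjunctions

General disjunctions underlie the lattice reformulations of Aardal et al. (2000) and Krishnamoorthy and Pataki (2009). Pataki and Tural (2009) show that such a reformulation solves almost all subset sum instances with at most one node per level once $R>(12n^{3/2})^n$. Some upper limit on $R$ is therefore necessary in our theorem. Jukna and Schnitger (2011) extend Chvátal's work in a different direction, to algorithms with memoization and stronger pruning.

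As a proof system, general branching is known as Stabbing Planes (Beame et al. 2018). Dadush and Tiwari (2020) and Dey et al. (2023) prove exponential lower bounds for pure integer programs with exponentially many constraints. The closest work to ours is that of Gläser and Pfetsch (2024), who treat compact programs and unrestricted coefficients. They obtain $2^{\Omega(n^{1/6-\epsilon})}$ for a clique-coloring program and $2^{n^{\Omega(1)}}$ for random formulas of logarithmic width. Our bound has a linear exponent and concerns a single random constraint.

### 2.2. Lower bound techniques

The route through monotone real circuits is due to Pudlák (1997). Section 3 uses the binary search over the smaller subtree of Gläser and Pfetsch (2024), which is related to a simulation of Fleming et al. (2021). It also uses the passage from comparisons to circuits of Hrubeš and Pudlák (2018). We let nested searches share one budget of bits, which avoids a logarithmic loss in the exponent.

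We approximate circuits gate by gate, following Razborov (1985). Bounded independence is used in this setting by Harnik and Raz (2000), Cavalar et al. (2022), and Sheshadri (2026). Lemma 1 is a discrete analogue of the entropic transport inequality of Conforti (2019). Corollary 1 is a removal lemma in the spirit of Friedgut and Regev (2018). Lemma 2 uses a form of reverse hypercontractivity (Mossel et al. 2013), and Lemma 4 uses complex noise parameters as in Eskenazis and Ivanisvili (2020).

Pelleriti and Pokutta (2026), building on work of Kothari and Lin, combine bounded independence with an approximation theorem for noisy functions on the Boolean cube to bound the size of extended formulations. Their exponent is linear in the degree. Proposition 3 plays the corresponding role here. Monotone circuits require a noise that moves in one direction only, and we give a complete proof for that setting.

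## 3. Search Trees and Monotone Circuits

A *gadget* is a finite tree with bipartition $(X,Y)$, together with a probability distribution $K$ that is positive on every edge. Let $\Omega$ be the disjoint union of $X$ and $Y$. Order $\Omega$ by putting $u\prec v$ for each edge $(u,v)\in X\times Y$, and give $\Omega^n$ the product order.

In the *knapsack gadget*, $X=\{0,\dots,m\}$ and $Y=\{0,\dots,m+1\}$, regarded as disjoint sets, for an even constant $m$. Under $K$, the value $u$ is binomial with parameters $m$ and $1/2$, and $v-u$ is an independent fair bit. The tree is a path.

A *circuit* is a sequence of functions $\Omega^n\to\mathbb R$, called gates. Each gate is one of the following:

- an *input*, which is a nondecreasing function of one coordinate;
- $\varphi(g',g'')$, for two earlier gates $g',g''$ and a nondecreasing $\varphi:\mathbb R^2\to\mathbb R$.

We identify a circuit with its last gate.

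**Proposition 1.** *Suppose that a tree with $N$ leaves refutes $P(a,b)$. For the knapsack gadget and $j\in\mathbb Z$, let*

$$U=\{u\in X^n:a^Tu=j\},\qquad V=\{v\in Y^n:a^Tv=j+b\}.$$

*Then there is a circuit $\Psi$, with $\Psi\ge1$ on $U$ and $\Psi\le0$ on $V$, that has at most*

$$(4n+2N+1)\,N\binom{q_0+h}{h}$$

*gates, where $q_0=\lceil n\log_2(m+2)\rceil$ and $h=\lfloor\log_2N\rfloor$.*

*Proof.* If $U$ or $V$ is empty, a constant circuit works. Otherwise, call a subset of $U\times V$ a *comparison* if it has the form $\{f(u)\le g(v)\}$. A *step* derives from two comparisons any comparison that contains their intersection.

Substituting $x=v-u$ turns every linear inequality into a comparison. For a node $\nu$, let $\mathcal C_\nu$ consist of the comparisons given by the $2n$ variable bounds and the branching constraints of $\nu$. There are at most $B=2n+N$ of them.

A *context of order $q$* is a pair of real functions $p$ on $U$ and $p'$ on $V$ such that every level set of $p'$ has at most $2^q$ elements. Put $\mathcal L=\{p(u)<p'(v)\}$ and $\mathcal D=\{p(u)=p'(v)\}$. For any comparison $C$, lexicographic ordering shows that $C^*=\mathcal L\cup(\mathcal D\cap C)$ is a comparison.

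We show by induction on the subtree at $\nu$ that, in every context of order $q$, the set $\mathcal L$ can be derived from $\{C^*:C\in\mathcal C_\nu\}$. Let $S(\nu,q)$ be the worst-case number of steps needed.

*Case 1: $\nu$ is a leaf.* By Farkas' lemma, a nonnegative combination of its inequalities is violated on the whole hyperplane $a^Tx=b$. The partial sums give comparisons $C_1,C_2,\dots$, the last of which is empty. Deriving $C_1^*,C_2^*,\dots$ gives $\mathcal L$ in at most $B$ steps.

*Case 2: $\nu$ has children.* Let $\nu'$ be a child with at most half of the leaves of $\nu$, and let $\nu''$ be the other child. Their branching constraints give comparisons $C'$ and $C''=\{f(u)\le g(v)\}$. These are complementary because $v-u$ is integral.

Sort each level set of $p'$ by $g$, and let $\operatorname{rk}(v)\in\{0,\dots,2^q-1\}$ be the position of $v$. Let $c(u)$ count the $v$ with $p'(v)=p(u)$ and $g(v)<f(u)$. On $\mathcal D$, membership in $C''$ is equivalent to $c(u)\le\operatorname{rk}(v)$. Define

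$$H_l=\{\lfloor c(u)/2^l\rfloor\le\lfloor\operatorname{rk}(v)/2^l\rfloor\}^*.$$

Then $H_{q+1}=\mathcal L\cup\mathcal D$ is derived in one step, and $H_0=(C'')^*$.

To pass from $H_{l+1}$ to $H_l$, consider the lexicographically ordered pairs

$$\big(p(u),\ \lfloor c(u)/2^l\rfloor-1\big),\qquad\big(p'(v),\ \lfloor\operatorname{rk}(v)/2^l\rfloor\big).$$

They form a context of order $l$, whose sets $\mathcal L_l$ and $\mathcal D_l$ satisfy

$$\mathcal L_l=H_l,\qquad\mathcal D_l\subseteq\mathcal D\cap C',\qquad H_{l+1}\subseteq\mathcal L_l\cup\mathcal D_l.$$

Hence each hypothesis for $\nu'$ in the new context follows in one step from $H_{l+1}$ and a hypothesis for $\nu$. Induction at $\nu'$ then gives $H_l$. Once $H_0$ is derived, we continue at $\nu''$ in the original context.

With $S'=S+B+1$, we obtain

$$S'(\nu,q)\le S'(\nu'',q)+\sum_{l=0}^qS'(\nu',l).$$

The identity $\sum_{l\le q}\binom{l+h-1}{h-1}=\binom{q+h}{h}$ gives $S'(\nu,q)\le(2B+1)N_\nu\binom{q+h_\nu}{h_\nu}$ by induction. Here $N_\nu$ counts the leaves below $\nu$, and $h_\nu=\lfloor\log_2N_\nu\rfloor$. At the root, with constant $p=p'$, we have thus derived the empty set from the variable bounds. Write the empty set as $\{1\le0\}$.

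Finally, we give each comparison $\{f\le g\}$ in the derivation a gate that is at least $f$ on $U$ and at most $g$ on $V$. The bounds $u_i\le v_i$ and $-u_i\le1-v_i$ hold on every edge of the gadget, so their two sides define inputs. If $\{f\le g\}$ is derived from $\{f'\le g'\}$ and $\{f''\le g''\}$, use

$$\varphi(s,t)=\max\Big(\{\min_Vg\}\cup\{f(u):f'(u)\le s,\ f''(u)\le t\}\Big).$$

Then $\varphi(f'(u),f''(u))\ge f(u)$. The validity of the step gives $\varphi(g'(v),g''(v))\le g(v)$. The last gate is $\Psi$. □

## 4. Approximating the Gates

In Sections 4–6 the gadget is arbitrary and fixed. The letters $c$ and $C$ denote positive constants, independent of $n$, that may change between occurrences. Logarithms are natural.

### 4.1. Covering a sparse set of edges

We write $D(\cdot)$ and $D(\cdot\mid\cdot)$ for relative entropy and conditional relative entropy with respect to a product reference measure. Conditioning on further coordinates can only increase $D(w_i\mid\cdot)$. The chain rule therefore gives

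$$\sum_iD(w_i)\le D(w)\le\sum_iD(w_i\mid w_{-i}),\qquad\mathbb E_SD(w_S)\le\rho D(w),\tag{4.1}$$

where $S$ contains each index independently with probability $\rho$. We also use the function $d(r,s)=r\log(r/s)-r+s$, which satisfies

$$(\sqrt r-\sqrt s)^2\le d(r,s)\le(r-s)^2/s.$$

An *edge of the product* is a pair $(u,v)$ in the support of $K^n$.

**Lemma 1.** *For every distribution on the edges of the product, there is a distribution on these edges with the same marginals on $X^n$ and $Y^n$ that satisfies*

$$D(u,v)\le C\,(D(u)+D(v))$$

*relative to $K^n$. The constant depends only on the tree and a lower bound on its edge probabilities.*

*Proof.* We first treat one coordinate. Root the tree. Given an edge $e$ between depths $j$ and $j+1$, let $Z$ be its upper endpoint with probability $(1+\epsilon_j)/2$, and its lower endpoint otherwise. We claim that the $\epsilon_j\in(0,1)$ can be chosen so that every distribution of $e=(u,v)$ satisfies

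$$D(u)+D(v)-2D(Z)\ge c\,\big(D(e\mid u)+D(e\mid v)\big).\tag{4.2}$$

Let $r_e$ be the density of the distribution. For a vertex $x$, put

$$\phi_x=\min_s\sum_{e\ni x}K_e\,d(r_e,s).$$

The minimizer is the weighted mean $\bar r$ of these $r_e$. Define $\phi'_x$ in the same way, with $K_e$ multiplied by $2\Pr[Z=x\mid e]$. Then

$$\sum_x\phi_x=D(e\mid u)+D(e\mid v),\qquad\sum_x\phi'_x=2D(e\mid Z).$$

By the chain rule, the left side of (4.2) equals $\sum_x(\phi'_x-\phi_x)$.

Let $K_x=\sum_{e\ni x}K_e$, and let $\sum'$ range over the edges from $x$ to its children. For every $s$, we have $\sum_{e\ni x}K_ed(r_e,s)=\phi_x+K_xd(\bar r,s)$. If $\bar r>0$, we also have

$$K_xd(\bar r,s)+\sum\nolimits'K_ed(r_e,s)\ge\tfrac12\sum\nolimits'K_e(\sqrt{r_e}-\sqrt{\bar r})^2\ge c\sum\nolimits'K_e\frac{(r_e-\bar r)^2}{\bar r}\ge c_0\phi_x,$$

with a constant $c_0\in(0,1]$. The second inequality uses $r_e\le C\bar r$. The third uses $\sum_{e\ni x}K_e(r_e-\bar r)=0$ to bound the term of the parent edge.

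Hence $\phi'_x\ge(1-\epsilon_{j-1})(1+c_0\epsilon_j)\phi_x$ at depth $j$. Take $\epsilon_j=1/2$ at the greatest depth and $\epsilon_{j-1}=c_0\epsilon_j/4$. Then $\phi'_x\ge(1+c_0\epsilon_j/2)\phi_x$, which proves (4.2).

Now consider $n$ coordinates. Among the distributions with given marginals, the one of least relative entropy is a limit of distributions $f(u)g(v)K^n(u,v)$ with $f,g>0$ (Csiszár and Shields 2004, Section 3). By continuity, it suffices to prove the inequality for distributions of this form.

Generate each $Z_i$ from $e_i$ as above. Under the reference measure, $u$ and $v$ are independent given $Z$. The form of the density then has two consequences:

- $u$ and $v$ remain independent given $Z$;
- the law of $Z_i$ given $(v,Z_{-i})$ depends only on $(v_i,Z_{-i})$.

By (4.1),

$$D(Z\mid v)\le\sum_iD(Z_i\mid v_i,Z_{-i}),\qquad D(v\mid Z)\ge\sum_iD(v_i\mid Z_i,Z_{-i}).$$

Subtracting gives

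$$D(v)-D(Z)\ge\sum_i\big(D(v_i\mid Z_{-i})-D(Z_i\mid Z_{-i})\big).$$

Add the same inequality for $u$, and apply (4.2) conditionally on $Z_{-i}$. We get $D(u)+D(v)\ge c\,\Sigma$, where

$$\Sigma=\sum_i\big(D(e_i\mid u_i,Z_{-i})+D(e_i\mid v_i,Z_{-i})\big).$$

Data processing gives $D(Z\mid u)+D(Z\mid v)\le\Sigma$. Therefore

$$D(u,v)=D(u,Z)+D(v\mid Z)\le D(u,Z)+D(v,Z)\le D(u)+D(v)+\Sigma.\qquad\square$$

Call a set $\mathcal Z$ of edges of the product *closed* if every distribution on edges that has the same marginals as some distribution on $\mathcal Z$ is itself supported on $\mathcal Z$. For example, the set of all edges between two vertex sets is closed.

**Corollary 1.** *For a closed set $\mathcal Z$, there are sets $E\subseteq X^n$ and $E'\subseteq Y^n$, each of measure at most $K^n(\mathcal Z)^{1/C_1}$, such that every edge of $\mathcal Z$ meets $E\cup E'$. Here $C_1$ is twice the constant of Lemma 1.*

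*Proof.* Assume that $\mathcal Z$ is nonempty. Take a measure on $\mathcal Z$ of largest total mass $\omega$ whose marginals are at most those of $K^n$. The vertices at which equality holds meet every edge of $\mathcal Z$, and they have measure at most $\omega$ on each side. After normalization, each marginal has relative entropy at most $\log(1/\omega)$. The distribution given by Lemma 1 is supported on $\mathcal Z$, so $\log(1/K^n(\mathcal Z))\le C_1\log(1/\omega)$. □

### 4.2. A one-directional noise

Define a process $M_t\in\Omega^n$ with independent coordinates. The initial point $M_0$ has the law of $u$ under $K^n$. Each coordinate has a *clock*, which is a Poisson process of rate one with independent uniform marks. When the clock rings, a coordinate in state $u\in X$ uses the mark to move to $v\sim K(\cdot\mid u)$. States in $Y$ never move. Thus $M_t$ is nondecreasing in $t$.

Let $\mu_t$ be the law of $M_t$, and let $P_t$ be the transition operator. For $t\le t'\le t''$, and given $M_t=x$,

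$$(M_{t'},M_{t''})\ \text{ has the law of }\ \big((w_S,x_{S^c}),\,w\big).\tag{4.3}$$

Here $w=M_{t''}$, and $S$ is an independent random set with inclusion probability $(1-e^{t-t'})/(1-e^{t-t''})$.

Fix $t_0=0.1$ and $T=\log2$. For $t\in[0.1,0.2]$, one coordinate of $(M_t,M_T)$ is again a gadget. Its tree is the original one with a pendant edge at each vertex, and its edge probabilities are bounded below uniformly in $t$. The edges of its product are the pairs $x\preceq w$. So Corollary 1 applies to all these pairs of times with a single constant $C_1$.

We also use a theorem of Ahlswede and Gács (1976). If a pair of finite random variables has a connected support graph, then for some $p<2$, conditional expectation is a contraction from $L^p$ to $L^2$ on all powers of the pair. Applying this at time $0.2$ gives

$$\|P_{T-t}f\|_{L^2(\mu_t)}\le\|f\|_{L^p(\mu_T)}\qquad(0.1\le t\le0.2).\tag{4.4}$$

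**Proposition 2.** *There is a constant $C_2\ge1$ with the following property. Let $t_1,t_2\in[0.1,0.2]$, let $0<\delta\le1/2$, and let $g:\Omega^n\to\mathbb R$ be nondecreasing. Then there is a nondecreasing $\hat g$, taking at most $\delta^{-C_2}$ values, such that*

1. *$\mu_{t_2}(\hat g<g)\le\delta$;*
2. *$\mu_T(\hat g>g)\le2\delta$;*
3. *$\Pr[\hat g(M_T)=\hat g(x)\mid M_{t_1}=x]\ge\delta^{C_2}$ for all $x$ outside a set $E$ with $\mu_{t_1}(E)\le\delta$.*

*Proof.* Define $\delta_1$ by $\delta_1^{1/p-1/2}=\delta^{C_1}$. Choose a set $\mathcal S$ of at most $2+2/\delta_1$ numbers, including $\min g$ and $\max g$, such that each open interval between consecutive elements has probability at most $\delta_1$ under both $g(M_{t_2})$ and $g(M_T)$.

Let $\mathcal Z$ be the set of pairs $x\preceq w$ for which $g(x)$ and $g(w)$ lie in the same open interval. This set is closed. To see this, number the points of $\mathcal S$ and the intervals from left to right. The number cannot decrease along an edge. If its two marginal laws agree, it is therefore almost surely unchanged.

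By (4.4) and Cauchy–Schwarz over the intervals, $\Pr[(M_{t_2},M_T)\in\mathcal Z]\le\delta_1^{1/p-1/2}$. Corollary 1 covers $\mathcal Z$ by sets $E_1$ and $E_1'$ with $\mu_{t_2}(E_1),\mu_T(E_1')\le\delta$.

For $s\in\mathcal S$, let $W_s$ consist of the $w\notin E_1'$ for which $s$ is the largest element of $\mathcal S$ not exceeding $g(w)$. Write ${\downarrow}W$ for the set of points below some point of $W$. Then

$$g(x)\le s\quad\text{for all }x\in{\downarrow}W_s\setminus E_1.\tag{4.5}$$

Put $\epsilon=\delta/|\mathcal S|$, and choose $W_s'\subseteq W_s$ to minimize

$$\epsilon\,\mu_{t_1}({\downarrow}W_s')+\mu_T(W_s\setminus W_s').$$

Comparison with $W_s$ itself shows that $\mu_T(W_s\setminus W_s')\le\epsilon$.

Let $\eta=(\epsilon^2/2)^{C_1}$, and let $A_s$ be the set of $x\in{\downarrow}W_s'$ with $\Pr[M_T\in W_s'\mid M_{t_1}=x]<\eta$. The edges between $A_s$ and $W_s'$ have measure at most $\eta$. They are thus covered by sets $E_2$ and $E_2'$ of measure at most $\epsilon^2/2$. Deleting $E_2'$ from $W_s'$ removes $A_s\setminus E_2$ from ${\downarrow}W_s'$. Minimality gives $\epsilon\,\mu_{t_1}(A_s\setminus E_2)\le\epsilon^2/2$, and hence $\mu_{t_1}(A_s)\le\epsilon$.

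Let $\hat g(x)$ be the least $s$ with $x\in{\downarrow}W_s'$, or $\max g$ if there is none. This function is nondecreasing. Property 1 follows from (4.5). Property 2 holds because $\hat g\le g$ on $\bigcup_sW_s'$. Property 3 holds with $E=\bigcup_sA_s$ and lower bound $\eta$. Both $|\mathcal S|$ and $1/\eta$ are bounded by a fixed power of $1/\delta$. □

From now on, put

$$\tau=\frac1{180C_2},\qquad t_2=t_0+\tau,\qquad t_1=t_0+4\theta,$$

where the constant $0<\theta\le\tau/8<10^{-3}$ is fixed by the next lemma. A *sublevel indicator* of $\hat g$ is a function of the form $\mathbf 1[\hat g<s]$.

**Lemma 2.** *If $\theta$ is small enough, depending only on the gadget, the following holds in Proposition 2. For each sublevel indicator $\chi$ of $\hat g$, there is a function $\chi^{(2)}:\Omega^n\to[0,1]$ with*

$$P_{4\theta}\chi^{(2)}=(P_\tau\chi)^2,\qquad P_{\tau-4\theta}\chi\le\delta^{-1/4}\chi^{(2)}+\mathbf 1_E.$$

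*Proof.* For one coordinate, define a kernel $\mathsf R$ from $\Omega$ to $\Omega^2$. A state $v\in Y$ goes to $(v,v)$. For $u\in X$, put

$$\mathsf R(u,\cdot)=e^{4\theta}\Big(P_\tau(u,\cdot)^{\otimes2}-(1-e^{-4\theta})\sum_vK(v\mid u)\mathbf 1_{(v,v)}\Big).$$

Applying $P_{4\theta}$ and then $\mathsf R$ produces two independent samples of $P_\tau$. Both marginals of $\mathsf R(x,\cdot)$ equal $\pi=P_{\tau-4\theta}(x,\cdot)$.

As $\theta\to0$, the ratio $\mathsf R/(\pi\otimes\pi)$ tends to one on the support. Choose $\theta$ so that it is within $\pi_{\min}/8$ of one for every $x$, where $\pi_{\min}$ is the least positive probability of $\pi$. In particular, $\mathsf R\ge0$. The function $\chi^{(2)}=\mathsf R^{\otimes n}(\chi\otimes\chi)$ satisfies the stated identity.

We claim that any distributions $\pi',\pi''$ on the support of $\pi$ have a coupling whose relative entropy with respect to $\mathsf R$ is at most $8D_0$, where $D_0=D(\pi'\|\pi)+D(\pi''\|\pi)$.

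- If both densities lie in $[1/2,2]$, use $\pi'\otimes\pi''+\mathsf R-\pi\otimes\pi$. This is nonnegative. Its chi-square divergence from $\mathsf R$ is at most twice the sum of those of $\pi'$ and $\pi''$ from $\pi$, and that sum is at most $4D_0$.
- Otherwise $D_0\ge\pi_{\min}/16$. The product coupling then has relative entropy at most $D_0+\pi_{\min}/4\le8D_0$.

Fix $x\in\Omega^n$, and let $z=P_{\tau-4\theta}\chi(x)$. We may assume that $z>0$, which implies $\chi(x)=1$. Use the claim, coordinate by coordinate, to couple two copies of $P_{\tau-4\theta}(x,\cdot)$ conditioned on $\chi=1$. By the chain rule, the coupling has relative entropy at most $16\log(1/z)$. Hence $\chi^{(2)}(x)\ge z^{16}$.

Suppose that $x\notin E$. Start from $M_{t_1}=x$ and condition on $\chi(M_T)=1$. By property 3, the law of $M_T$ then has relative entropy at most $C_2\log(1/\delta)$. Monotonicity forces $\chi(M_{t_2})=1$. In (4.3), the inclusion probability for the times $t_1,t_2,T$ is at most $3\tau$. So (4.1) gives $z\ge\delta^{3C_2\tau}$, and therefore $z^{16}\ge\delta^{1/4}z$. □

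## 5. Low Degree and Positivity

A function on $\Omega^n$ has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates each. In this section we show that a linear functional of bounded norm that is nonnegative on squares of low degree is almost nonnegative on $P_{4\theta}h$, for every $h$ with values in $[0,1]$.

### 5.1. Counting increments

We regard random variables as functions of $x=M_{t_0}$ with values in the Hilbert space $L^2(\text{clocks after }t_0)$. The norm $\|\cdot\|_4$ is the $L^4(\mu_{t_0})$ norm of the Hilbert norm.

A variable *starts at $t$* if it is a function of $M_t$ and the clocks after $t$. It can then be viewed as a Hilbert-valued function of $M_t$, and it also starts at every earlier time. Its conditional expectation $\mathbb E_t$, given everything up to time $t$, is a function of $M_t$.

Let $E^i_I$ integrate out clock $i$ on the interval $I$. For $I=(t',t'']\subseteq(t_0,t]$, define

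$$\Delta^i_{I,t}=E^i_{(t'',t]}-E^i_{(t',t]},\qquad J_{I,t}=\sum_i\Delta^i_{I,t}.$$

The operators $\Delta^i_{I,t}$ are commuting orthogonal projections that act only on the clocks in $(t',t]$. A condition such as $J_{I,t}\le r$ denotes the corresponding spectral projection.

Consider one coordinate, in state $u\in X$ at time $t'$, and a Hilbert-valued function $g$ of its state at time $t$. The jumps of the martingale $P_{t-s}g(M_s)$ give, for $I\subseteq(t',t]$,

$$\mathbb E_{t'}|\Delta_{I,t}g|^2=\int_I\varrho(s)\,ds,\qquad\varrho(s)=e^{t'-s}\Big(\operatorname{Var}g(v)+e^{2(s-t)}|\mathbb Eg(v)-g(u)|^2\Big),\tag{5.1}$$

where $v\sim K(\cdot\mid u)$. With $\mathcal E(g)=\mathbb E|g(v)-g(u)|^2$, it follows that

$$e^{-2(t-t')}\mathcal E(g)\le\varrho(s)\le\mathcal E(g),\qquad\varrho(s')\le e^{|s-s'|}\varrho(s).\tag{5.2}$$

If the state at time $t'$ lies in $Y$, the left side of (5.1) is zero.

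**Lemma 3.** *Let $r>0$, $0<\zeta\le1/2$, $I'\subseteq(t',t]$, and $J'=J_{I',t}$. Assume one of the following.*

- *(a) $I\subseteq(t',t]$, $J=J_{I,t}$, $f$ starts at $t$, and $\Lambda=e^{t-t'}$.*
- *(b) $I\subseteq(t,t'']$ with $t''-t'\le0.1$, $J=J_{I,t''}$, $f$ is a function of $M_{t''}$, and $\Lambda=3$.*

*Then the projection $\Pi$ onto $\{J\le r|I|,\ J'\ge\Lambda e^{3\zeta}r|I'|\}$ satisfies, pointwise,*

$$\mathbb E_{t'}(\Pi f)^2\le\exp\big(-r\zeta^2\min\{|I|,|I'|\}\big)\,\mathbb E_{t'}f^2.$$

*Proof.* Condition on $M_{t'}$, and let $\Delta,\Delta'$ be the two projections for one coordinate. In both cases, a function $g$ of that coordinate's final state satisfies

$$\|\Delta'g\|^2/|I'|\le\Lambda\|\Delta g\|^2/|I|.$$

In case (a), this is the second part of (5.2). In case (b), view $g(M_{t''})$ as a Hilbert-valued function of $M_t$. Its value at $v$ is $g(v)$. Its value at $u$ is either $g(u)$ or $g(v')$ for an independent neighbor $v'$. This at most doubles $\mathcal E$, so the first part of (5.2) gives the ratio $2e^{0.2}<3$.

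Put $l=\min\{|I|,|I'|\}$, $z=1-\zeta l/|I|$, and $\lambda=1+\zeta l/(\Lambda|I'|)$. Then

$$\|z^{\Delta/2}\lambda^{\Delta'/2}g\|^2\le\|g\|^2-(1-z)\|\Delta g\|^2+(\lambda-1)\|\Delta'g\|^2\le\|g\|^2.$$

A tensor product of Hilbert space contractions is a contraction, so $\|z^{J/2}\lambda^{J'/2}f\|\le\|f\|$.

For $0\le x\le\zeta$, we have $-\log(1-x)\le xe^\zeta$ and $\log(1+x)\ge xe^{-\zeta}$. On the range of $\Pi$, therefore,

$$z^J\lambda^{J'}\ge\exp\big(r\zeta l(e^{2\zeta}-e^\zeta)\big)\ge e^{r\zeta^2l}.\qquad\square$$

**Lemma 4.** *Let $t\le0.2$, and let $I\subseteq(t_0,t]$ have length at least $\theta/2$. Suppose that $f$ starts at $t$ and $\mathbb E_tf^2\le1$. Let $\Pi$ be an orthogonal projection, acting on the clocks, whose range lies in $\{J_{I,t}\le r\}$. Then, for every $j$, there is a Hilbert-valued function $F'$ of $x$, of degree at most $j$, with*

$$\|\Pi f-F'\|_4\le C\,2^re^{-cj}.$$

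*In particular, if $0\le h\le1$, then $P_\tau h$ is within $Ce^{-cj}$ in $L^4(\mu_{t_0})$ of a real function of degree at most $j$.*

*Proof.* Consider one coordinate and a function $g$ from $\Omega$ to a complex Hilbert space. Let $Wg=(1-\frac12\Delta_{I,t})g(M_t)$, viewed as a function of $x$. For $z\in\mathbb C$, let $T_z=zI+(1-z)\mathbb E_x$, where $I$ here is the identity and $\mathbb E_x$ averages over $x$ only. We claim that

$$\Phi(z):=\|T_zWg\|_4^4\le\mathbb E|g(M_t)|^4\tag{5.3}$$

for all $z$ in a fixed bounded convex open neighborhood $\mathcal N$ of $[0,1]$.

Write $\bar g=\mathbb Eg(M_t)$, $\omega=\max|g-\bar g|$, and $B=\omega^2(\omega^2+|\bar g|^2)$. We have $T_zWg=\bar g+T_zW(g-\bar g)$, and the second term has mean zero. The part of $\Phi$ that is linear in $g-\bar g$ therefore vanishes. This gives

$$|\Phi(z)-\Phi(z')|\le CB|z-z'|\qquad(|z|,|z'|\le2).$$

Next put $a_x=\mathbb E[|g(M_t)|^2\mid x]$ and $d_x=\mathbb E[|\Delta_{I,t}g|^2\mid x]\le a_x$. For $z\in[0,1]$, convexity gives

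$$\Phi(z)\le\Phi(1)=\mathbb E(a_x-\tfrac34d_x)^2\le\mathbb E|g(M_t)|^4-\tfrac34\mathbb E\,a_xd_x.$$

Since the gadget is connected, some edge $(u,v)$ has $|g(v)-g(u)|\ge c\omega$. Then $d_u\ge c\omega^2$ by (5.2), and

$$a_u\ge c(|g(u)|^2+|g(v)|^2)\ge c(\omega^2+|\bar g|^2).$$

So (5.3) holds on $[0,1]$ with slack $cB$, which proves the claim.

The claim holds for every Hilbert space, so it can be applied to the $n$ coordinates in turn. Since $W^{\otimes n}=2^{-J}$ for $J=J_{I,t}$, we get $\|T_z^{\otimes n}2^{-J}f\|_4\le1$ on $\mathcal N$.

Let $\varphi$ map the unit disc conformally onto $\mathcal N$, with $\varphi(0)=0$, and expand

$$T_{\varphi(w)}^{\otimes n}2^{-J}f=\sum_{i\ge0}w^iA_i.$$

The operator $T_z^{\otimes n}$ multiplies the orthogonal component of degree $i$ by $z^i$. Hence $A_i$ has degree at most $i$. Cauchy's estimate gives $\|A_i\|_4\le1$.

Evaluate at $w=\varphi^{-1}(1)$ and truncate after $i=j$. This approximates $2^{-J}f$ within $Ce^{-cj}$. Now apply $\Pi2^J$, which has norm at most $2^r$ and does not increase degree, and take real parts.

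For the last statement, take $t=t_2$, $I=(t_0,t_2]$, and $r=0$, and let $\Pi$ integrate out all clocks. □

### 5.2. Positivity

**Proposition 3.** *For every $\kappa'>0$ there is $c>0$ such that the following holds for large $n$. Suppose that $\|y\|_{L^2(\mu_{t_0})}\le1$ and that $\langle y,p^2\rangle\ge0$ for all real $p$ of degree at most $\lfloor\kappa'n\rfloor$. Then*

$$\langle y,P_{4\theta}h\rangle\ge-e^{-cn}\qquad\text{for all }h:\Omega^n\to[0,1].$$

*Proof.* Let $r$ be a small constant multiple of $n$, chosen so that the error in Lemma 4 for $j=\lfloor\kappa'n\rfloor$ is at most $\eta=e^{-\Omega(n)}$. Replacing $h$ by $\max\{h,e^{-r\theta/400}\}$ changes the inner product by an exponentially small amount. So assume that $h\ge e^{-r\theta/400}$. Let $\xi=\langle y,P_{4\theta}h\rangle$, and assume that $\xi<0$.

Define

$$h_t=P_{t_1-t}h,\qquad\psi_t(x)=\mathbb E[y(M_{t_0})\mid M_t=x],\qquad H(t)=\mathbb E_{\mu_t}|\psi_t|h_t,$$

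and let $Q(F,G)=\mathbb E[y(M_{t_0})FG]$. Then $|\xi|\le H(t)\le1$. If $F$ and $G$ start at $t$, then

$$Q(F,G)=\mathbb E_{\mu_t}\big[\psi_t\,\mathbb E_t(FG)\big].\tag{5.4}$$

We construct two variables that are close to low degree and that violate Cauchy–Schwarz for $Q$, unless $|\xi|$ is exponentially small.

*Step 1: an approximate square root.* Put $t_*=t_0+2\theta$, $t''=t_*+\theta$, and $J_*=J_{(t_*,t''],t''}$. Let $s=\sqrt{h_{t''}(M_{t''})}$, and let $F$ be the projection of $s$ onto $\{J_*\le r\theta\}$. We claim that

$$0.99\,h_{t_*}\le\mathbb E_{t_*}F^2\le h_{t_*}.\tag{5.5}$$

The upper bound is immediate. For the lower bound, condition on $M_{t_*}=x$, and write $z=M_{t''}$ and $w=M_{t_1}$. Tilt their joint law by $h(w)/h_{t_*}(x)$, and take relative entropies with respect to the untilted law. Then $D(w)\le r\theta/400$.

The inequality $\operatorname{Var}\sqrt g\le\mathbb E\,d(g,\mathbb Eg)$, applied in each coordinate, gives

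$$\mathbb E_{t_*}(s\,J_*s)\le h_{t_*}(x)\sum_iD(z_i\mid z_{-i}).$$

In (4.3), $z$ is obtained from $w$ with inclusion probability $\rho\le3/4$. By data processing and (4.1),

$$\sum_iD(z_i\mid z_{-i})\le\sum_i\mathbb E_SD(w_i\mid w_{S\setminus i})=\frac1{1-\rho}\,\mathbb E_S\sum_{i\notin S}D(w_i\mid w_S)\le4D(w)\le\frac{r\theta}{100}.$$

Markov's inequality for $J_*$ now proves (5.5). Since $\xi<0$, it follows from (5.4) that

$$Q(F,F)\le0.01\,H(t_*).\tag{5.6}$$

*Step 2: choice of a time.* Put $\Gamma=r/100$. Let $t$ maximize $H(t)e^{-\Gamma(t_*-t)^2}$ on $[t_0,t_*]$. Let $A$ be the maximum, and put $\ell=t_*-t$. Then $|\xi|\le H(t_*)\le A$.

If $\ell\ge\theta$, then $A\le e^{-\Gamma\theta^2}$, and we are done. Otherwise, for $0\le d\le\theta$,

$$H(t)=Ae^{\Gamma\ell^2},\qquad H(t-d)\le Ae^{\Gamma(\ell+d)^2}\le\min\big\{H(t)e^{\Gamma d},\ Ae^{2\Gamma\ell^2+2\Gamma d^2}\big\}.\tag{5.7}$$

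Let $f=\operatorname{sign}(\psi_t(M_t))\,s$, with $\operatorname{sign}0=1$. This variable starts at $t$, and it satisfies $\mathbb E_tf^2=h_t$ and $Q(f,f)=\xi$. Since $\mathbb E_t(Fs)=\mathbb E_tF^2$, equations (5.4) and (5.5) give

$$Q(F,f)\ge0.99\,H(t).\tag{5.8}$$

*Step 3: filtering $f$.* Choose $L$ so that $d_0=2^{-L}\theta$ satisfies $1\le rd_0^2<4$. Put $I_0=(t-d_0,t]$ and $r_0=14r$. For $1\le j\le L$, define

$$d_j=2^jd_0,\qquad I_j=(t-d_j,t-d_{j-1}],\qquad r_j=r_{j-1}e^{4\sqrt{d_j}}.$$

The numbers $\sqrt{d_j}$ form a geometric sequence ending in $\sqrt\theta$, so $r_L\le25r$.

Let $\Pi_j$ be the projection onto the condition that $j$ is the first index with $J_{I_j,t}>r_j|I_j|$. It acts only on the clocks in $(t-d_j,t]$. Lemma 3(b) with $\zeta=1/2$, applied to $s$, gives

$$\mathbb E_{t-d_j}(\Pi_jF)^2\le e^{-rd_j/8}h_{t-d_j}\qquad(j\ge0).$$

Lemma 3(a) with $\zeta=\sqrt{d_j}$ and rate $r_{j-1}$, applied to $I_{j-1}$ and $I_j$, gives

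$$\mathbb E_{t-d_j}(\Pi_jf)^2\le e^{-rd_j^2}h_{t-d_j}\qquad(j\ge1).$$

For $j=0$, we use the trivial bound $\mathbb E_{t-d_0}(\Pi_0f)^2\le h_{t-d_0}$.

Let $G=f-\sum_j\Pi_jf$. Conditionally on time $t-d_j$, the projection $\Pi_j$ is self-adjoint. Hence (5.4) and Cauchy–Schwarz give $|Q(F,\Pi_jf)|\le e^{-rd_j/16}H(t-d_j)$. Since $rd_0\ge\sqrt r\to\infty$, equations (5.7) and (5.8) imply that, for large $n$,

$$Q(F,G)\ge\tfrac12Ae^{\Gamma\ell^2}.\tag{5.9}$$

For each value of $M_{t_0}$, the variables $G,\Pi_0f,\dots,\Pi_Lf$ are orthogonal. Using $\xi<0$ and (5.7), we get

$$Q(G,G)=\xi-\sum_jQ(\Pi_jf,\Pi_jf)\le Ae^{2\Gamma\ell^2}\Big(e^{0.08}+\sum_{j\ge1}e^{-0.98\cdot4^j}\Big)\le2Ae^{2\Gamma\ell^2}.\tag{5.10}$$

*Step 4: Cauchy–Schwarz.* The variable $F$ lies in $\{J_*\le r\}$. The variable $G$ lies in $\{J_{I_L,t}\le r\}$, and $|I_L|=\theta/2$. Lemma 4 therefore approximates both, within $\eta$ in $\|\cdot\|_4$, by functions $F'$ and $G'$ of degree at most $\lfloor\kappa'n\rfloor$. By Hölder's inequality, this changes each of the three values of $Q$ by at most $3\eta$.

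The form $Q$ is positive semidefinite on Hilbert-valued functions of this degree, as one sees by expanding in an orthonormal basis. If $A\ge300\eta$, then (5.6), (5.9), and (5.10) give

$$0.49^2A^2e^{2\Gamma\ell^2}\le Q(F',G')^2\le Q(F',F')\,Q(G',G')\le0.02\cdot2.01\,A^2e^{2\Gamma\ell^2}.$$

This is false. Hence $|\xi|\le A<300\eta$. □

## 6. A Lower Bound for Circuits

Write $f^{\le k}$ for the orthogonal projection of $f$ onto the functions of degree at most $k$.

**Proposition 4.** *For every gadget and every $\kappa>0$, there is $\gamma>0$ such that the following holds for large $n$. Let $\alpha\ge0$ and $\bar\alpha$ be real functions on $X^n$ with*

$$|\bar\alpha|\le1,\qquad\|(\alpha-\bar\alpha)^{\le\kappa n}\|_{L^2(\mu_0)}\le e^{-\kappa n}.$$

*Let $\Psi$ be a circuit with at most $e^{\gamma n}$ gates such that $\Psi\ge1$ on the support of $\alpha$. Then, for every $W\subseteq\{\Psi<1\}$,*

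$$|\mathbb E[\bar\alpha(M_0)\mathbf 1_W(M_T)]|\le e^{-\gamma n}.$$

*Proof.* Define a nonnegative measure on $\Omega^n$ by $\sigma(f)=\mathbb E[\alpha(M_0)f(M_{t_0})]$. By monotonicity, $\Psi\ge1$ on its support. Norms and projections below refer to $\mu_{t_0}$. For $p$ of degree at most $\kappa n$,

$$|\sigma(p)-\mathbb E[\bar\alpha(M_0)p(M_{t_0})]|\le e^{-\kappa n}\|p\|_2.\tag{6.1}$$

On powers of a fixed finite probability space, functions of degree at most $k$ satisfy $\|p\|_4\le C^k\|p\|_2$ (O'Donnell 2014, Chapter 10). Take $k=2\lfloor\kappa'n\rfloor$ with $\kappa'$ small enough. Applying (6.1) to $p^2$ then gives, for $p$ of degree at most $k$,

$$\sigma(p^2)\le2\|p\|_2^2,\qquad\sigma(|p|)\le2\|p\|_2.\tag{6.2}$$

*Step 1: two properties of the low-degree parts.* Put

$$L_1h=(P_{4\theta}h)^{\le k},\qquad L_2h=(P_\tau h)^{\le k}=L_1P_{\tau-4\theta}h.$$

We claim that, for $0\le h\le1$,

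$$\sigma\big(\max\{-L_1h,0\}\big)\le e^{-cn},\qquad\sigma\Big(\big|((P_\tau h)^2)^{\le k}-(L_2h)^2\big|\Big)\le e^{-cn}.\tag{6.3}$$

For the first bound, let $A=\{L_1h<0\}$, and define $y$ by $\langle y,f\rangle=\frac12\sigma(\mathbf 1_Af^{\le k})$. By (6.2), $y$ satisfies the hypotheses of Proposition 3.

For the second bound, let $p$ be the approximation of $P_\tau h$ of degree at most $k/2$ from Lemma 4. Both $\|L_2h-p\|_2$ and $\|((P_\tau h)^2)^{\le k}-p^2\|_2$ are exponentially small. Now use (6.2) and Cauchy–Schwarz.

*Step 2: approximating the circuit.* Let $\delta=e^{-10\gamma n}$, where $\gamma$ will be taken small. There are at most $\delta^{-1/10}$ gates.

For an input, put $\hat g=g$. For a gate $g=\varphi(g',g'')$, apply Proposition 2 to $\varphi(\hat g',\hat g'')$, and call the result $\hat g$. Let $E_g$ be the exceptional set of property 3, and let $E_g'=\{\hat g<\varphi(\hat g',\hat g'')\}$.

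By property 2 and induction, $\hat\Psi\le\Psi$ outside a set of $\mu_T$-measure at most $2\delta^{9/10}$. Remove this set from $W$ to obtain $W'$, and put $h_W=P_{T-t_2}\mathbf 1_{W'}$.

Consider the following pointwise inequalities, in which $\chi,\chi',\chi''$ range over the sublevel indicators of $\hat g,\hat g',\hat g''$ for the gates that are not inputs:

- the inequalities of Lemma 2;
- every inequality $\chi\le\chi'+\chi''+\mathbf 1_{E_g'}$ that is true;
- the inequalities $0\le h_W\le\mathbf 1[\hat\Psi<s]$ for $s\ge1$, which hold because $\hat\Psi$ is nondecreasing.

Call a point $x$ *good* if it satisfies three conditions:

1. All these inequalities hold at $x$, up to an additive $\delta$, after applying $L_1$ to the first kind and $L_2$ to the others.
2. $|L_1\chi^{(2)}(x)-(L_2\chi(x))^2|\le\delta$ for every $\chi$.
3. $L_1\mathbf 1_{E_g}(x)\le\delta^{1/3}$ and $L_2\mathbf 1_{E_g'}(x)\le\delta^{1/3}$ for every $g$.

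The first two conditions consist of $\delta^{-O(1)}$ requirements. By (6.3), each fails on a set of $\sigma$-measure at most $\delta^{-O(1)}e^{-cn}$. By (6.2), each requirement in the third condition fails on a set of measure at most $2\delta^{1/3}$. For small enough $\gamma$, the points that are not good therefore have $\sigma$-measure $O(\delta^{7/30})$.

*Step 3: induction over the gates.* Fix a good point $x$, and put $\chi_g=\mathbf 1[\hat g<g(x)]$ and $z_g=L_2\chi_g(x)$. We claim that

$$z_g\le4\delta^{1/3}\qquad\text{for every gate }g.\tag{6.4}$$

For an input, $P_\tau\chi_g$ has degree at most one and vanishes at $x$, so $z_g=0$.

For $g=\varphi(g',g'')$, monotonicity of $\varphi$ gives $\chi_g\le\chi_{g'}+\chi_{g''}+\mathbf 1_{E_g'}$. The induction hypothesis then gives $z_g\le10\delta^{1/3}$. If $z_g<0$, there is nothing more to prove. Otherwise, Lemma 2 and the goodness of $x$ improve the bound to

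$$z_g\le\delta^{-1/4}z_g^2+2\delta^{1/3}\le100\delta^{5/12}+2\delta^{1/3}\le4\delta^{1/3}.$$

This proves (6.4).

*Step 4: conclusion.* At a good point in the support of $\sigma$, we have $\Psi(x)\ge1$. Hence $-\delta\le L_2h_W(x)\le5\delta^{1/3}$. On the remaining points, use Cauchy–Schwarz and (6.2). Together these give $|\sigma(L_2h_W)|=O(\delta^{7/60})$.

Lemma 4 gives $\|L_2h_W-P_\tau h_W\|_2\le e^{-cn}$. Using (6.1), and restoring $W\setminus W'$, we obtain

$$|\mathbb E[\bar\alpha(M_0)\mathbf 1_W(M_T)]|=O(\delta^{7/60}).$$

For large $n$, this is at most $\delta^{1/10}=e^{-\gamma n}$. □

## 7. Chvátal Instances and General Branching

Fix $\beta\ge2$, and let $2\le R\le\beta^n$. Let $a_1,\dots,a_n$ be independent and uniform on $\{1,\dots,R\}$. Put $\lambda=1/(25\beta)$, and use the knapsack gadget with an even $m\ge\lambda^{-2}$.

Write $e(t)=e^{2\pi it}$. For $j\in\mathbb Z$ and an integer vector $z$, define

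$$\alpha_j(z)=R\int_{|t|\le1/2}e(t(a^Tz-j))\,dt,\qquad\bar\alpha_j(z)=R\int_{|t|\le1/(2R)}e(t(a^Tz-j))\,dt.$$

Then $\alpha_j(z)=R\,\mathbf 1[a^Tz=j]$. The function $\bar\alpha_j$ is real, and

$$|\bar\alpha_j(z)|\le\min\Big\{1,\frac R{\pi|a^Tz-j|}\Big\}.$$

**Lemma 5.** *There is $\kappa=\kappa(\beta)>0$ such that, with probability $1-e^{-\Omega(n)}$ over $a$,*

$$\|(\alpha_j-\bar\alpha_j)^{\le\kappa n}\|_2\le e^{-\kappa n}$$

*for all $j$, both on $X^n$ and on $Y^n$ with the marginals of $K^n$.*

*Proof.* The function $e(ta^Tz)$ is a product of factors of modulus one. On either side, the mean of the $i$th factor has modulus at most $\cos^m(\pi ta_i)$. Weighting the component of degree $d$ by $\lambda^d$ gives

$$\|e(ta^Tz)^{\le\kappa n}\|_2\le\lambda^{-\kappa n}\prod_i\big(\cos^m(\pi ta_i)+\lambda\big).$$

All the norms in the lemma are therefore at most $\lambda^{-\kappa n}Z$, where

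$$Z=R\int_{1/(2R)\le|t|\le1/2}\ \prod_i\big(\cos^m(\pi ta_i)+\lambda\big)\,dt.$$

Let $f(t)=\mathbb E\cos^m(\pi ta_1)$. On the domain of integration,

$$f(t)\le\mathbb E\cos^2(\pi ta_1)\le\frac12+\frac1{2R\sin(\pi/(2R))}\le0.86.$$

The Fourier coefficients of $\cos^m(\pi x)$ are nonnegative and sum to one. The constant coefficient is $c_0\le m^{-1/2}\le\lambda$. For each nonzero integer $h$, the function $t\mapsto\mathbb E\,e(hta_1)$ has norm $R^{-1/2}$ in $L^2[-1/2,1/2]$. Hence $\|f-c_0\|_2\le R^{-1/2}$, and the set $\{f>2\lambda\}$ has length at most $1/(\lambda^2R)$.

It follows that

$$\mathbb EZ\le R(3\lambda)^n+\lambda^{-2}\,0.9^n\le2\lambda^{-2}\,0.9^n.$$

By Markov's inequality, $Z\le0.95^n$ with probability $1-e^{-\Omega(n)}$. Choose $\kappa$ so that $0.95\,\lambda^{-\kappa}\le e^{-\kappa}$. □

**Lemma 6.** *Let $n$ be large, and let $b$ be an integer with $|b-\frac12\sum_ia_i|\le R/2$. Then there is an integer $j$ such that*

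$$\mathbb E_{(u,v)\sim K^n}[\bar\alpha_j(u)\bar\alpha_{j+b}(v)]\ge n^{-3}.$$

*Proof.* The vector $v-u$ is uniform on $\{0,1\}^n$. By Parseval's identity, the sum of these expectations over all $j\in\mathbb Z$ equals

$$R^2\int_{|t|\le1/(2R)}\cos\Big(2\pi t\big(\tfrac12\textstyle\sum_ia_i-b\big)\Big)\prod_i\cos(\pi ta_i)\,dt.$$

The integrand is nonnegative, and it exceeds $0.4$ for $|t|\le1/(4R\sqrt n)$. The sum is therefore at least $R/(5\sqrt n)$.

For $|j|>n^2R$, both factors $\bar\alpha_j(u)$ and $\bar\alpha_{j+b}(v)$ have modulus at most $R/|j|$. These terms contribute at most $2R/n^2$ in total. One of the remaining $2n^2R+1$ terms is thus at least $n^{-3}$. □

**Theorem 1.** *For all $\beta\ge2$ and $0<\varepsilon<1/2$, there is $c>0$ such that the following holds for all large $n$ and all integers $2\le R\le\beta^n$. Draw $a_1,\dots,a_n$ independently and uniformly from $\{1,\dots,R\}$. With probability at least $1-2^{-cn}$, for every integer $b$ with*

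$$\varepsilon nR\le b\le\sum_ia_i-\varepsilon nR,$$

*every general branching tree that refutes $P(a,b)$ has at least $2^{cn}$ leaves.*

*Proof.* We first prove the conclusion for all $b$ with $|b-\frac12\sum_ia_i|\le R/2$. Fix weights that satisfy Lemma 5, and choose $j$ by Lemma 6. Let $\gamma$ be valid in Proposition 4 both for the knapsack gadget and for the gadget with $X$ and $Y$ exchanged.

Suppose that a tree with at most $2^{cn}$ leaves refutes $P(a,b)$. Proposition 1 gives a circuit $\Psi$ with $\exp(O(c\log(1/c))\,n)$ gates. For small $c$, this is at most $e^{\gamma n}$. We have $\Psi\ge1$ on the support of $\alpha_j$ in $X^n$, and $\Psi\le0$ on the support of $\alpha_{j+b}$ in $Y^n$. Replacing each gate $g$ by $1-g$ shows that $1-\Psi$ is a circuit of the same size for the exchanged gadget.

Draw $(u,v)\sim K^n$. Let $w\in\Omega^n$ show $u_i$ or $v_i$ in each coordinate, according to independent fair coins. Since $T=\log2$, the pair $(u,w)$ has the law of $(M_0,M_T)$. The same is true of $(v,w)$ for the exchanged gadget. Put

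$$f(w)=\mathbb E[\bar\alpha_j(u)\mid w],\qquad g(w)=\mathbb E[\bar\alpha_{j+b}(v)\mid w].$$

Apply Proposition 4 in each direction, separately to the positive and negative sets of these functions. This gives

$$\mathbb E\big[|f|\,\mathbf 1_{\Psi<1}\big]\le2e^{-\gamma n},\qquad\mathbb E\big[|g|\,\mathbf 1_{\Psi>0}\big]\le2e^{-\gamma n}.$$

The two events cover $\Omega^n$, and $|f|,|g|\le1$. Moreover, $u$ and $v$ are independent given $w$. Hence

$$n^{-3}\le\mathbb E[\bar\alpha_j(u)\bar\alpha_{j+b}(v)]=\mathbb E[fg]\le4e^{-\gamma n},$$

which is impossible for large $n$.

Now let $b$ be as in the theorem. Put $n'=\lceil\varepsilon n\rceil$ and $A'=\sum_{i\le n'}a_i\le2\varepsilon nR$. Then $b-A'/2$ lies between $0$ and $\sum_{i>n'}a_i$. Some initial segment of the items $i>n'$ therefore has total weight within $R/2$ of $b-A'/2$.

Fix the variables of that segment to one, and the other variables with $i>n'$ to zero. A tree that refutes $P(a,b)$ becomes a tree of the same size that refutes an instance on the first $n'$ items, with right-hand side within $R/2$ of $A'/2$. Since $R\le(\beta^{1/\varepsilon})^{n'}$, the first part applies. The event it requires depends only on the first $n'$ weights, and not on $b$. □

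**Corollary 2.** *Draw the weights independently and uniformly from $\{1,\dots,\lfloor10^{n/2}\rfloor\}$, and let $b=\lfloor\sum_ia_i/2\rfloor$. With probability $1-2^{-\Omega(n)}$, every LP based branch-and-bound tree with general branching that solves (1.1) has $2^{\Omega(n)}$ nodes. If rational split cuts may also be added, the same bound holds for the number of nodes plus the number of cuts.*

*Proof.* If a subset has weight $b$, then the corresponding signed sum $\sum_i\pm a_i$ equals $0$ or $-1$. The probability that this happens for some subset is at most $2^{n+1}/R=2^{-\Omega(n)}$. By Hoeffding's inequality, $\sum_ia_i\ge nR/4$ with probability $1-2^{-\Omega(n)}$. Outside the exceptional events, a tree that solves (1.1) refutes $P(a,b)$, and Theorem 1 applies with $\beta=\sqrt{10}$ and $\varepsilon=1/10$.

A rational split cut can be scaled to $\pi^Tx\le\pi_0$ with integer data. Replace the cut by a branching on $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$. The second child is closed by one further branching, on the split from which the cut was derived. Each cut thus costs a constant number of nodes. □

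## 8. Final Remarks

Under general branching, the explicit family studied by Yang et al. (2021) needs at most seven nodes, while almost all of Chvátal's random instances need $2^{\Theta(n)}$. The lower bound covers every rule for choosing sets of variables, variable branching after any unimodular reformulation, and Chvátal–Gomory cuts. It does not cover extended formulations, or cuts other than split cuts when these are counted as single steps.

The constant in the exponent is very small, so the theorem says nothing about instances of practical size. Two questions remain open. The first is how the true exponent decays with $\beta$ as the weights approach the easy range of Pataki and Tural (2009). The second is whether the method extends to market split instances, in which the number of equations grows linearly with $n$.
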